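# What May Posterior Sampling Forget? A Sharp Regret Law for Thinned Dictionaries in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling becomes cheaper if it thins its dictionary of past episodes and conditions only on what remains. The sampled model then need not be distributed like the true one, and the usual Bayesian regret analysis fails. We determine what replaces it for thinning schedules that do not look at the data. (i) For every such schedule, the resulting bias is bounded by a shortest-path distance, in which a step between two dictionaries costs the inverse square root of their overlap. (ii) At fixed capacity, a single prior attains this bound for all schedules simultaneously, up to logarithms and the sampling error. (iii) Growing dictionaries obey a dichotomy. Unless infinitely many episodes are kept forever, together with everything that influenced them, the worst-case Bayesian regret is linear. Deleting one episode can be enough. As an application, thinning by kernelized Stein discrepancy has linear regret on a problem with Gaussian-mixture transitions, a correct prior and exact inference.

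## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) draws a model from the posterior and follows its optimal policy for one episode (Osband, Russo, and Van Roy 2013). Its analysis starts from the *posterior sampling lemma*: the sampled and true models have the same law. This leads to $\tilde O(\sqrt K)$ Bayesian regret over $K$ episodes for classes of small eluder dimension (Osband and Van Roy 2014) and for Gaussian dynamics (Fan and Ming 2021). Minimax rates are now known for tabular and linear-mixture models (Goo and Hong 2026). All these results condition on the whole history.

To reduce storage, Chakraborty et al. (2022) thin the dictionary by kernelized Stein discrepancy (KSD), following Hawkins, Koppel, and Zhang (2022). They state a regret of order $K^{1-\alpha/2}$ with a coreset of size about $K^{(1+\alpha)/2}$. Their argument applies the posterior sampling lemma to the thinned posterior. However, a retained episode was played with a policy chosen from data that may since have been deleted. That policy carries information about the true model, which the thinned posterior ignores.

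Other work on limited memory does not quantify this effect. Gap-dependent bounds are known for bandit algorithms that treat arms separately (Baudry, Russac, and Cappé 2021; Fiandri, Metelli, and Trovò 2024). Kong et al. (2021) combine weighted subsampling with optimism, which needs no posterior sampling lemma. Known exploration traps for Thompson sampling use a mismatched or unfavorable prior (Liu and Li 2016; Hamidi and Bayati 2020). Closest in spirit, Fudenberg, Lanzani, and Strack (2024, 2026) study agents who update as if their recalled experiences were the only ones. They characterize long-run equilibria and connect them with misspecified learning. This leaves the following question:

*Which patterns of deletion does posterior sampling tolerate, and how much regret does each pattern cost?*

We answer it through an inheritance inequality: the bias of a new sample exceeds the average bias of any $n$ retained episodes by at most $\tilde O(n^{-1/2})$. Our contributions are to:

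▷ bound the bias under every data-independent schedule by an *overlap distance* $\ell_k$ (Theorem 4.3);

▷ construct one prior on which every schedule of a given capacity pays its own overlap distance (Theorem 4.4);

▷ classify growing schedules into those whose overlap distance vanishes and those with linear worst-case regret (Theorem 4.5);

▷ show that KSD thinning can fall in the second class, so its stated regret bound does not hold for general smooth mixtures (Corollary 5.2).

| Rule | Reference | Worst-case Bayes regret | Coreset size |
|---|---|---|---|
| No thinning | Osband and Van Roy (2014) | $\tilde O(\sqrt K)$ | $K$ |
| KSD thinning, $\alpha<1$ | stated by Chakraborty et al. (2022) | $\tilde O(K^{1-\alpha/2})$ | $\tilde\Theta(K^{(1+\alpha)/2})$ |
| KSD thinning, $\alpha<1$ | **this work** | $\Omega(K)$ | $\tilde\Theta(K^{(1+\alpha)/2})$ |
| Any unanchored growing schedule | **this work** | $\Omega(K)$ | even $K-1$ |
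| Any capacity-$m$ schedule with exposure $O(K/\sqrt m)$ | **this work** | $\tilde\Theta\big(K/\sqrt m+\sum_k\mathbb E\min\{1,\ell_k\}\big)$ | $m$ |

*Table 1: Regret and coreset size for model classes of polylogarithmic complexity. Section 3 defines the terms.*

## 2 Problem Formulation

An unknown MDP $M^*$ with episode length $H$ is drawn from a prior $\phi$. States and actions may be continuous, every episode starts from the same initial distribution, and returns are normalized to $[0,1]$. Under model $M$ and policy $\mu$, the trajectory, including rewards, has density $p^M_\mu$ and expected return $V^M_\mu$. Each $M$ has a fixed optimal policy $\mu^M$. We write $V^*_\mu=V^{M^*}_\mu$ and $\mu^*=\mu^{M^*}$.

A *schedule* is a sequence of dictionaries with $D_1=\emptyset$ and $D_{k+1}\subseteq D_k\cup\{k\}$. Deletion is irreversible, so

$$j<s\le t,\quad j\in D_t\quad\Longrightarrow\quad j\in D_s. \tag{1}$$

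The schedule is *oblivious* if it is independent of $M^*$ and of the randomness used to draw models and trajectories. Schedules are oblivious unless stated otherwise. A schedule has *capacity* $m$ if $|D_k|=\min\{k-1,m\}$ for all $k$.

In episode $k$, the agent samples

$$M_k\sim\phi_k,\qquad \phi_k(dM)\propto\phi(dM)\prod_{j\in D_k}p^M_{\mu_j}(\tau_j),$$

plays $\mu_k=\mu^{M_k}$, and observes the trajectory $\tau_k$. If the normalizer vanishes, we set $\phi_k=\phi$.

**Bayes Regret and Model Complexity:** Let $\Delta_k=V^*_{\mu^*}-V^*_{\mu_k}$ and $\mathrm{BR}_K=\sum_{k\le K}\mathbb E\Delta_k$. The squared Hellinger distance $h^2_\mu(M,M')=1-\int (p^M_\mu p^{M'}_\mu)^{1/2}$ satisfies

$$|V^M_\mu-V^{M'}_\mu|^2\le 2h^2_\mu(M,M'). \tag{2}$$

We make two assumptions.

**(A1)** The model class has a measurable partition into $N$ cells. Any two models in one cell satisfy $h_\mu^2\le K^{-3}$ for all $\mu$.

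**(A2)** There is $\Gamma\ge1$ with the following property. For all $M^*$, $\beta\ge1$, $n\le K$ and models $M_1,\dots,M_n$ with $\mu_t=\mu^{M_t}$,

$$\max_{t\le n}\sum_{s<t}h^2_{\mu_s}(M_t,M^*)\le\beta\quad\Longrightarrow\quad\sum_{t\le n}|V^{M_t}_{\mu_t}-V^*_{\mu_t}|\le\sqrt{\Gamma\beta n}.$$

Assumption (A2) is a variant of the eluder-type condition of Liu et al. (2023). Appendix A verifies it for linear values and for linear-Gaussian dynamics.

A prior is *simple* if $\Gamma\le C_0\log K$ and $\log N\le C_0\log^2K$, for a fixed large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log K$.

## 3 Proposed Approach

### 3.1 Measuring a Schedule by Its Overlaps

Call episode $k$ *intact* if $D_j\subseteq D_k$ for every $j\in D_k$. Its dictionary then contains everything that influenced its members, and we will see that the posterior sampling lemma holds.

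For other episodes, we measure the distance from an intact one. The *overlap distance* is

$$\ell_k=\min\Big\{\sum_{i=1}^{n}|D_{s_{i-1}}\cap D_{s_i}|^{-1/2}\ :\ s_0<\dots<s_n=k,\ \ s_0\text{ intact}\Big\}. \tag{3}$$

We allow $n=0$, and an empty overlap costs $\infty$.

**Exposure:** An overoptimistic model is corrected only if episodes played under it have a chance of being stored. We measure this by the *exposure*

$$G=\inf_\omega\sum_{t\le K+1}\omega_t\,\mathbb E\sqrt{|D_t|}.$$

The infimum is over deterministic weights $\omega_t\ge0$ such that, almost surely,

$$\sum_t\omega_t\,\mathbb P(k\in D_t\mid D_1,\dots,D_k)\ge1\qquad\text{for all }k\le K. \tag{4}$$

Without thinning, $G\le\sqrt K$. The standard capacity-$m$ rules have $G=O(K/\sqrt m)$, as shown in Appendix G.

**Anchoring:** For an infinite schedule, let $D_\infty$ be the set of *permanent* episodes, those that are stored and never deleted. The schedule is *anchored* if $D_\infty$ is infinite and $D_j\subseteq D_\infty$ for every $j\in D_\infty$.

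## 4 Bayesian Regret Analysis

We use the standard decomposition

$$\Delta_k=\underbrace{V^*_{\mu^*}-V^{M_k}_{\mu_k}}_{\Delta^I_k}+\underbrace{V^{M_k}_{\mu_k}-V^*_{\mu_k}}_{\Delta_k^{II}}.$$

The *bias* $\mathbb E\Delta^I_k$ is zero without thinning. To control it with thinning, we first show that the sampled model still fits the retained episodes. Put $\beta=2\log(NK^2)+2$.

**Lemma 4.1 (Fit on the dictionary).** *For every deterministic schedule, with probability at least $1-10/K$,*

$$\sum_{j\in D_k}h^2_{\mu_j}(M_k,M^*)\le\beta\qquad\text{for all }k\le K.$$

See Appendix B for the proof. A model that fits the dictionary cannot have an optimal value far below what the retained policies earn. This gives our substitute for the posterior sampling lemma.

**Lemma 4.2 (Inheritance).** *Fix a deterministic schedule. If $k$ is intact, then $\mathbb E\Delta^I_k=0$. For every $k\le K$ and every nonempty $S\subseteq D_k$,*

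$$\mathbb E\Delta_k^I\le\frac1{|S|}\sum_{j\in S}\mathbb E\Delta^I_j+C\sqrt{\frac{\Gamma\beta}{|S|}}.$$

Iterating along a shortest path in (3) gives the upper bound.

**Theorem 4.3 (Upper bound for every schedule).** *Every oblivious schedule satisfies $\mathbb E[\Delta^I_k\mid\text{schedule}]\le C\sqrt{\Gamma\beta}\,\ell_k$ and*

$$\mathrm{BR}_K\le C\sqrt{\Gamma\beta}\,\Big(G+\sum_{k\le K}\mathbb E\min\{1,\ell_k\}\Big).$$

Both results are proved in Appendix C. The next theorem shows that the errors along the path really do accumulate, whatever the schedule.

**Theorem 4.4 (Sharpness at fixed capacity).** *Let $K$ be sufficiently large and $2\le m<K$. There is a simple prior, depending only on $K$ and $m$, under which every deterministic schedule of capacity $m$ satisfies*

$$\min\{\mathbb E\Delta_k,\ \mathbb E\Delta^I_k\}\ \ge\ \frac{c}{\log^2K}\Big(\min\{1,\ell_k\}-C\sqrt{\frac{\log K}{m}}\Big)\qquad(k\le K). \tag{5}$$

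*Every oblivious schedule of capacity $m$ with $G=O(K/\sqrt m)$ satisfies*

$$\sup_{\phi\text{ simple}}\mathrm{BR}_K=\tilde\Theta\Big(\frac K{\sqrt m}+\sum_{k\le K}\mathbb E\min\{1,\ell_k\}\Big). \tag{6}$$

The proof is in Appendices D and E. The agent first learns a password, then forgets how it learned it. From then on, its correct guesses are better explained by decoy models that accept many passwords. The decoys lead it to ever worse actions. Their likelihoods contain a multiscale system of tolls, which makes this descent as fast as the retained data allow and keeps the decoys from being refuted.

**Theorem 4.5 (Dichotomy for growing dictionaries).** *Consider an infinite oblivious schedule with $|D_k|/\log k\to\infty$ almost surely.*

1. *On every anchored realization, $\ell_k\le(n_k-1)^{-1/2}$ whenever $n_k:=|D_\infty\cap[1,k)|\ge2$. In particular, $\ell_k\to0$.*
2. *If the schedule is unanchored with positive probability, then $\liminf_{K\to\infty}\mathrm{BR}_K/K>0$ along a sequence of simple priors that depend only on $K$.*

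The proof is in Appendix F.

**Remark 1 (One deletion suffices):** Delete episode 1 after episode 2, and keep everything else. This schedule is unanchored, so it has linear regret on the priors of Theorem 4.5. Unthinned PSRL has regret $\tilde O(\sqrt K)$ on the same priors.

**Remark 2 (A safe tradeoff):** Store episode $k$ with probability $k^{\gamma-1}$, where $0<\gamma\le1$, and never delete a stored episode. Every episode is intact and the expected size is $O(K^\gamma)$. The single weight $\omega_{K+1}=K^{1-\gamma}$ gives $G=O(K^{1-\gamma/2})$. For $\gamma=(1+\alpha)/2$, the regret on simple priors is therefore $\tilde O(K^{(3-\alpha)/4})$. This is below $K^{1-\alpha/2}$ for every $\alpha<1$.

## 5 Examples

We evaluate (6) for three rules of capacity $m$.

- *Reservoir sampling* (Vitter 1985) lets episode $k>m$ replace a uniformly chosen member with probability $m/k$.
- *Uniform eviction* adds each episode and deletes one of the $m+1$ members uniformly.
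- A *pinned queue* keeps the first $n\le m/2$ episodes and the latest $m-n$.

**Corollary 5.1.** *Over simple priors, these rules have the worst-case regrets in Table 2.*

| Rule | $\sup\mathrm{BR}_K$ |
|---|---|
| Reservoir sampling | $\tilde\Theta(K/\sqrt m)$ |
| Uniform eviction | $\tilde\Theta(\min\{K,\ K^2/m^{3/2}\})$ |
| Pinned queue | $\tilde\Theta(\min\{K/\sqrt{n+1},\ K^2/m^{3/2}\})$ |

*Table 2: Dictionaries of equal size can have polynomially different regret.*

**KSD Thinning.** Take $H=1$, $\alpha\in(0,1)$, and a Gaussian or inverse multiquadric base kernel of fixed bandwidth. After episode $k$, insert the particle $(s,a,s')$. Then repeatedly delete the particle whose removal leaves the smallest KSD, as long as two conditions hold:

- At least $\max\{1,f(k)\}$ particles remain, where $f(k)=\sqrt{k^{1+\alpha}\log k}$.
- The squared KSD stays below its value after insertion plus $\epsilon_k=k^{-1-\alpha}$.

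These are the size and budget prescribed by Chakraborty et al. (2022). The score may come from the true transition density or from the posterior predictive density.

**Corollary 5.2.** *For every large $K$ there is a simple prior with Gaussian-mixture transitions on which PSRL with KSD thinning has $\mathrm{BR}_K\ge c'K$. The constant $c'>0$ depends only on $\alpha$ and the kernel.*

KSD thinning looks at the data. However, scores are nearly blind to the weights of well-separated mixture components (Wenliang and Kanagawa 2020), and we use this to reduce the rule to an oblivious one. Both corollaries are proved in Appendix G.

## 6 Conclusions

The size of a coreset does not determine the regret of posterior sampling. At fixed capacity the worst-case bias is governed by the overlap distance, and for growing dictionaries by anchoring.

Our lower bounds use specially designed priors that depend on $K$. They do not show that thinning fails for Gaussian priors or on standard benchmarks. The sharp dependence on $\Gamma$ and $\log N$, and a classification of data-dependent rules, remain open.

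# Appendix

## A Background

The following is the elliptical potential argument (Abbasi-Yadkori, Pál, and Szepesvári 2011).

**Lemma A.1.** *Suppose that for each $M^*$ there are vectors $u_M$ in the unit ball of $\mathbb R^d$ and positive semidefinite matrices $\Sigma_\mu$ of trace at most one, such that*

$$|V^M_\mu-V^*_\mu|^2\le a_1\,u_M^\top\Sigma_\mu u_M,\qquad u_M^\top\Sigma_\mu u_M\le a_2\,h^2_\mu(M,M^*),$$

*where $a_1,a_2\ge1$. Then (A2) holds with $\Gamma=2a_1(1+a_2)d\log(1+K)$.*

*Proof.* Let $X_t=I+\sum_{s<t}\Sigma_{\mu_s}$. The premise of (A2) gives $u_{M_t}^\top X_tu_{M_t}\le(1+a_2)\beta$, so

$$u_{M_t}^\top\Sigma_{\mu_t}u_{M_t}\le(1+a_2)\beta\operatorname{tr}(X_t^{-1}\Sigma_{\mu_t}).$$

The trace is at most one, and hence at most $2\log(\det X_{t+1}/\det X_t)$. Sum over $t$, use $\det X_{n+1}\le(1+K)^d$, and apply Cauchy–Schwarz. ∎

If $V^M_\mu$ is an inner product of bounded vectors in $\mathbb R^d$, one depending on $M$ and one on $\mu$, then (2) and the lemma give $\Gamma=O(d\log K)$.

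The lemma also covers dynamics that are linear in bounded features, with bounded parameters, unit Gaussian noise and known rewards. Take the quadratic form proportional to the KL divergence between trajectory laws. Pinsker's inequality gives the first hypothesis. For the second, each step's KL divergence is within a constant factor of its conditional squared Hellinger distance, whose mean is at most $4h_\mu^2$ by the triangle inequality. Thus $\Gamma$ is polynomial in the dimension, $H$ and $\log K$.

## B Proof of Lemma 4.1

We adapt the square-root argument of Walker (2004). Fix $k$ and condition on $M^*$, which lies in a cell $E^*$ of positive mass. For each cell $E$ of positive mass, write

$$Z_E=\int\prod_{j\in D_k}\frac{p^M_{\mu_j}(\tau_j)}{p^{M^*}_{\mu_j}(\tau_j)}\,\phi(dM\mid E)=\prod_{j\in D_k}\frac{\bar p_{E,j}(\tau_j)}{p^{M^*}_{\mu_j}(\tau_j)}.$$

Here $\bar p_{E,j}$ is the predictive density under $\phi(\cdot\mid E)$ given the earlier members of $D_k$. It is a mixture of densities from $E$ and is determined before $\tau_j$ is drawn. If the product has already vanished, take any such mixture.

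Let $g_{E,j}$ be the squared Hellinger distance from $\bar p_{E,j}$ to $p^{M^*}_{\mu_j}$, and let $g_E=\sum_{j\in D_k}g_{E,j}$. Given the whole past, the square root of the $j$-th factor has mean $1-g_{E,j}$. Hence

$$\mathbb E\big[\sqrt{Z_E}\,e^{g_E}\big]\le1.$$

By convexity, $g_{E^*,j}\le K^{-3}$, so $\mathbb E\sqrt{Z_{E^*}}\ge1-K^{-2}$. Since $\mathbb EZ_{E^*}\le1$, we get $\mathbb E(1-\sqrt{Z_{E^*}})^2\le2K^{-2}$. Thus $Z_{E^*}\ge1/4$ except with probability $8K^{-2}$. On that event,

$$\phi_k(E)\le\min\Big\{1,\frac{\phi(E)Z_E}{\phi(E^*)Z_{E^*}}\Big\}\le2\sqrt{\frac{\phi(E)Z_E}{\phi(E^*)}}.$$

So the probability that this event holds and $M_k$ lies in a cell with $g_E>x$ is at most $2e^{-x}\sum_E\sqrt{\phi(E)/\phi(E^*)}$. Averaged over $M^*$, this is

$$2e^{-x}\Big(\sum_E\sqrt{\phi(E)}\Big)^2\le2Ne^{-x}.$$

Take $x=\log(NK^2)$. For $M\in E$, convexity and the triangle inequality give $h^2_{\mu_j}(M,M^*)\le2K^{-3}+2g_{E,j}$. The claimed bound therefore fails at $k$ with probability at most $10K^{-2}$. A union bound over $k$ finishes the proof. ∎

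## C Proofs of Lemma 4.2 and Theorem 4.3

**Intact episodes.** If $k$ is intact, (1) gives $D_j=D_k\cap[1,j)$ for every $j\in D_k$. In particular, the members of $D_k$ are intact. Together with $M^*$, the episodes in $D_k$ have the law of an unthinned PSRL run. Hence $\phi_k$ is the conditional law of $M^*$ given these episodes. So $M_k\sim\phi$ and $\mathbb E\Delta^I_k=0$.

**Inheritance.** Work on the event of Lemma 4.1, and let $S$ be a subset of any dictionary. By (1), $S\cap[1,j)\subseteq D_j$ for each $j\in S$. Thus (A2) applies to $(M_j)_{j\in S}$ and gives

$$\sum_{j\in S}|\Delta^{II}_j|\le\sqrt{\Gamma\beta|S|}. \tag{7}$$

Now let $S\subseteq D_k$ have size $n\ge1$. Using the optimality of $\mu_k$ for $M_k$, then (2), and then (7),

$$V^{M_k}_{\mu_k}\ge\frac1n\sum_{j\in S}V^{M_k}_{\mu_j}\ge\frac1n\sum_{j\in S}V^*_{\mu_j}-\sqrt{\frac{2\beta}n}\ge\frac1n\sum_{j\in S}V^{M_j}_{\mu_j}-3\sqrt{\frac{\Gamma\beta}n}.$$

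Subtract from $V^*_{\mu^*}$ and take expectations. The exceptional event contributes at most $20/K\le20/\sqrt n$. This proves Lemma 4.2. ∎

**Bound on the bias.** We first show that $j\in D_s$ implies $\ell_j\le\ell_s$. Take an optimal chain $s_0<\dots<s_n=s$. If $j\le s_0$, then $j=s_0$ or $j\in D_{s_0}$, so $j$ is intact. Otherwise $s_{i-1}<j\le s_i$ for some $i$. By (1), $D_{s_{i-1}}\cap D_{s_i}\subseteq D_j$, so the chain $s_0,\dots,s_{i-1},j$ costs at most $\ell_s$.

Condition on the schedule and induct on $k$. If $0<\ell_k<\infty$, let $s$ precede $k$ in an optimal chain and put $S=D_s\cap D_k$. Lemma 4.2 gives

$$\mathbb E\Delta^I_k\le C\sqrt{\Gamma\beta}\,\big(\ell_s+|S|^{-1/2}\big)=C\sqrt{\Gamma\beta}\,\ell_k.$$

**Bound on the regret.** The quantity $\mathbb E[|\Delta^{II}_k|\mid\text{schedule}]$ depends only on $D_1,\dots,D_k$. For weights satisfying (4), it follows that

$$\sum_k\mathbb E|\Delta^{II}_k|\le\sum_t\omega_t\,\mathbb E\sum_{k\in D_t}|\Delta^{II}_k|\le11\sqrt{\Gamma\beta}\sum_t\omega_t\,\mathbb E\sqrt{|D_t|}.$$

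The last step uses (7) and Lemma 4.1. Together with $\Delta^I_k\le1$, this proves Theorem 4.3. ∎

## D The Hard Instances

In the remaining appendices $K$ is sufficiently large. The instances have $H=1$ and one initial state. Their parameters are an integer $A\ge K$, probabilities $q$ and $r$, a finite set of *levels* $\mathcal Y\subset[0,1]$, and a function $b(x,y)\in[0,\infty]$.

An action $a=(g,x)$ consists of a guess $g\in\{0,\dots,A\}^2$ and a level $x\in\mathcal Y\cup\{0\}$. The guess *names* digit $i$ if $g_i\ne0$. It is *right* for a password $w\in\{1,\dots,A\}^2$ if every named digit agrees with $w$.

The next state consists of an answer, a hint and an alarm. These three and a Bernoulli reward are independent given the model and the action. Under every model, the answer is blank with probability $1-q$. Otherwise we call the episode *answered*. Put $v(x)=(3-x)/4$. There are two kinds of model.

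| | Genuine model $w$ | Decoy $(i,z,y)\in\{1,2\}\times\{1,\dots,A\}\times\mathcal Y$ |
|---|---|---|
| Answer, if given | "yes" if $g$ is right, otherwise "no" | "yes" if $g_i\in\{0,z\}$, otherwise "error" |
| Hint | if $g$ is wrong, shows $w$ with probability $r$ | never shown |
| Alarm | never rings | rings with probability $1-e^{-b(x,y)}$ |
| Base reward | $v(x)$ | $v(y)$ |
| Action $a_M$ | $(w,0)$ | names only digit $i$, as $z$, at level $y$ |

View actions as points $(g/A,x)\in[0,1]^3$. The mean reward is the base reward minus $K^{-2}\|a-a_M\|^2$, so $a_M$ is the unique optimal action. Values are linear in $(1,a,\|a\|^2)$ with bounded coefficients, which gives $\Gamma=O(\log K)$. Also $N\le A^2+2A|\mathcal Y|$.

The prior spreads mass $K^{-3}$ uniformly over the decoys and the rest uniformly over the genuine models.

Condition on a genuine $M^*=w$, and let $x_k$ be the level played in episode $k$. Then

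$$\Delta_k\ge\Delta_k^I=x_k/4\ge0. \tag{8}$$

Call the posterior computed from the base rewards the *ideal posterior*. It agrees with $\phi_k$ up to a factor $e^{30/K}\le3/2$. Writing $o_j$ for the observed rewards, define

$$W_k(y)=\sum_{j\in D_k}\log\frac{\mathrm{Ber}_{v(y)}(o_j)}{\mathrm{Ber}_{v(x_j)}(o_j)},\qquad B_k(y)=\sum_{j\in D_k}b(x_j,y),\qquad L_k(y)=e^{W_k(y)-B_k(y)}.$$

An episode *confirms* digit $i$ if it names that digit and receives "yes". A dictionary confirms a digit if one of its members does.

**Lemma D.1.**

(a) *Suppose all earlier guesses named both digits and were wrong, and no hint has appeared. Then $M_k$ is a decoy or $M^*$ with probability at most $6(1-r)^{1-k}\big(K^{-3}\max_yL_k(y)+A^{-2}\big)$.*

(b) *If $D_k$ contains a hint, or contains a "no" and confirms both digits, then $M_k=M^*$.*

(c) *Suppose $D_k$ confirms both digits and contains neither a hint nor a "no". Then the ideal posterior is supported on $M^*$ and the decoys $(i,w_i,y)$. The unnormalized weight of $M^*$ is at most $A^{-2}$, and that of $(i,w_i,y)$ equals $L_k(y)/(2A|\mathcal Y|K^3)$.*

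*Proof.* Divide all likelihoods by the factors $q$ and $1-q$, and by the base-reward likelihood shared by the genuine models.

In (a), passwords never guessed have prior mass at least $1/4$ and likelihood at least $(1-r)^{k-1}$. The likelihood of $M^*$ is at most one, and that of a decoy is at most $L_k(y)$.

For (b) and (c), a hint or a "no" refutes all decoys. A hint, or confirmation of both digits, refutes all other passwords. Confirmation of digit $i$ refutes $(i,z,y)$ exactly when $z\neq w_i$, and $(i,w_i,y)$ is consistent with every "yes". ∎

Generate answers and hints from independent coins of biases $q$ and $r$. Let $J$ be the first episode whose hint coin succeeds. The *witnesses* are $J$ and the answered episodes before it. Let $t_0$ be the first $k>J$ at which $D_k$ contains no witness. Call episode $k$ *regular* if

- for $k\le J$, the sample $M_k$ is genuine and differs from $M^*$;
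- for $J<k<t_0$, the sample is $M^*$;
- for $k\ge t_0$, the sample is a decoy $(i,w_i,y)$.

The two digits are symmetric in case (c). In that case, an episode is therefore regular and omits a given digit with probability at most $3/4$.

## E Proof of Theorem 4.4

**Step 1: Tolls.** Put

$$\Lambda=\lceil\log_2K\rceil+1,\qquad\lambda=\Lambda^3,\qquad A=\lceil e^{642\Lambda^2}\rceil,\qquad\mathcal Y=2^{1-\Lambda}\mathbb Z\cap[0,1].$$

The grid has spacing at most $1/K$ and at most $3K$ points, so the prior is simple.

Let $R=\lceil C_1\Lambda\rceil$ for a large absolute constant $C_1$. If $m<8R$, the right side of (5) is nonpositive for large $C$, and a point prior suffices. Otherwise set $q=4R/m$, $r=1/m$ and $\nu=m/(8R)$.

Consider the dyadic intervals $I=[u,u+|I|)\subset[0,\infty)$ of lengths $2^{-n}$, for $1\le n\le\Lambda$. The *gate* of $I$ is the point $u+2|I|$. Define $b(x,y)=\infty$ if $x>y$, and otherwise

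$$b(x,y)=\lambda\sum_{I\ni x}|I|^2\,\mathbf 1\{\mathrm{gate}(I)\le y\}.$$

The *toll* of $I$ at episode $k$ is $\lambda|I|^2\,\#\{j\in D_k:x_j\in I\}$. Let $x_k^*$ be the largest level in $D_k$, or $0$ if $D_k$ is empty. For $y\ge x^*_k$, the quantity $B_k(y)$ is the total toll of the intervals with gate at most $y$.

Let $Q_k(y)=\sum_{j\in D_k}(y-x_j)^2$. An interval $I\ni x$ has gate at most $y$ if $y-x\ge2|I|$, and only if $y-x>|I|$. For grid points $x<y$, some admissible length satisfies $2|I|\le y-x<4|I|$. Hence

$$\tfrac1{16}\lambda Q_k(y)\le B_k(y)\le\tfrac43\lambda Q_k(y)\qquad(y\in\mathcal Y,\ y\ge x_k^*). \tag{9}$$

Call a level $y\ge x^*_k$ *cheap* at episode $k$ if every interval with gate at most $y$ has toll at most $10\Lambda$. The levels $x_j$ with $2\cdot2^{-n}\le y-x_j<4\cdot2^{-n}$ lie in at most three intervals of length $2^{-n}$, all with gate at most $y$. If $y$ is cheap, they contribute at most $3\cdot16\cdot10\Lambda$ to $\lambda Q_k(y)$. Summing over $n$ and using (9),

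$$y\text{ cheap}\quad\Longrightarrow\quad B_k(y)\le640\Lambda^2. \tag{10}$$

**Step 2: Forgetting the witnesses.** Episodes up to $m+1$ are intact, and $D_{m+1}=\{1,\dots,m\}$. Let $t_1$ be the first $t>m$ with $|D_t\cap D_{m+1}|\le\nu$.

For $k<t_1$ we have $\ell_k\le\nu^{-1/2}$. For these $k$, (5) follows from $\Delta_k\ge0$ and $\mathbb E\Delta^I_k\ge-K^{-3}$. We may thus assume $t_1\le K$.

Put $U=D_{t_1}\cap D_{m+1}$. Let $F$ be the event that

- $J\le m/2$ and $J\notin U$;
- no member of $U$ is answered;
- each $D_k$ with $m<k\le K$ has at least $R$ answered members larger than $m/2$.

The first condition has probability at least $(\lfloor m/2\rfloor-\nu)/(em)\ge1/(4e)$ and is independent of the others. By union and Chernoff bounds, those hold with probability at least $1-q\nu-Ke^{-R/4}\ge1/3$.

From now on, condition on coins for which $F$ holds. Then $m+1<t_0\le t_1$.

**Step 3: Invariants.** Call episode $k$ *bold* if $k<t_0$, or $x_k\ge1/2$, or $\lambda Q_k(x_k)\ge1$. We claim that with probability at least $1/2$, the following hold for all $k\le K$.

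(I1) $|W_k(y)|\le1+5\Lambda Q_k(y)$ for all $y\in\mathcal Y$.

(I2) If $k>m$, then $D_k$ confirms both digits.

(I3) Any $R$ consecutive members of $D_k$ include a bold one.

(I4) Episode $k$ is regular, and $x_k$ is cheap at $k$. In particular, $x_k\ge x^*_k$.

We bound the probability that the first failure occurs at a given $k$, checking the properties in this order.

*Property (I1).* The $j$-th term of $W_k(y)$ has absolute value at most $|y-x_j|$. Its conditional mean has absolute value at most $(y-x_j)^2+6K^{-2}$. Let $\bar W$ be the sum of the centered terms. By Hoeffding's lemma,

$$\mathbb E\exp\big(\pm\theta\bar W-\theta^2Q_k(y)/2\big)\le1.$$

With $\theta=8\Lambda$, we get $|\bar W|\le\frac12+4\Lambda Q_k(y)$ except with probability $2e^{-4\Lambda}$. So (I1) fails with probability $O(K^{-3})$. By (9), it implies

$$|W_k(y)|\le1+80B_k(y)/\Lambda^2\qquad(y\ge x^*_k). \tag{11}$$

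*Property (I4) before $t_0$.* Level $0$ is cheap when all stored levels are $0$, since all gates are positive. For $k\le J$, (11) gives $L_k\le e$, so Lemma D.1(a) bounds the failure probability by $O(K^{-3})$. For $J<k<t_0$, Lemma D.1(b) applies. Indeed, either $J\in D_k$, or $D_k$ contains another witness and $k>m$, so that (I2) is available.

*Property (I4) from $t_0$ on.* Now Lemma D.1(c) applies. By (1) and the earlier instances of (I4), levels in $D_k$ are nondecreasing in time. Its newest member $j$ therefore has $x_j=x_k^*$, and $D_k\subseteq D_j\cup\{j\}$.

An interval with gate at most $x_j$ does not contain $x_j$, so its toll at $k$ is at most its toll at $j$. Hence $x_k^*$ is cheap at $k$. By (10) and (11),

$$L_k(x^*_k)\ge e^{-641\Lambda^2},\qquad \log\frac{L_k(y)}{L_k(x_k^*)}\le C-\tfrac12\big(B_k(y)-B_k(x^*_k)\big)\quad(y\ge x_k^*).$$

The first bound and the choice of $A$ show that $M^*$ has posterior mass $O(K^{-3})$. Levels below $x^*_k$ have mass zero. If $y>x_k^*$ is not cheap, then $B_k(y)-B_k(x_k^*)>10\Lambda$. All such levels together have mass $O(Ke^{-5\Lambda})$. So (I4) fails with probability $O(K^{-3})$.

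*Property (I2).* Failure requires $R$ fixed answered episodes after $J$ to be regular and to omit the same digit. Conditioning on the past at each of them in turn bounds the probability by $2(3/4)^R$.

*Property (I3).* It suffices to show that, before any failure, an episode $k\ge t_0$ is bold with conditional probability at least an absolute constant $p_0>0$. If $x_k^*\ge1/2$ or $\lambda Q_k(x_k^*)\ge1$, then every decoy sample is bold.

Otherwise let $\delta=(\lambda m)^{-1/2}$, so that $10/K\le\delta\le1/4$. On $[x_k^*,x_k^*+2\delta]$, the triangle inequality gives $\lambda Q_k\le9$. By (9) and (11), $e^{-14}\le L_k\le e^2$ on this range. Every level $y\ge x_k^*+\delta$ makes the episode bold, and the two halves of the range contain comparably many grid points. This gives $p_0$. Hence (I3) first fails at $k$ with probability at most $K(1-p_0)^R$.

For large $C_1$, these probabilities sum over $k$ to $O(K^{-2})$. This proves the claim.

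**Step 4: The level tracks the overlap distance.** Assume (I1)–(I4) for all $k$. Put

$$\eta=\frac1{6\Lambda^2},\qquad \psi_k=\min\Big\{\frac12,\ \eta\big(\ell_k-\nu^{-1/2}\big)\Big\}.$$

We prove by induction that

$$x_k\ge\psi_k-\frac{3\eta}{\sqrt m}\ \text{ for every }k,\qquad x_k\ge\psi_k\ \text{ for bold }k. \tag{12}$$

For $k<t_0$ we have $\psi_k\le0$, so both statements hold.

Let $k\ge t_0$ and list $D_k$ as $j_1<\dots<j_m$. For $i\ge2$ we have $|D_{j_i}\cap D_k|=i-1$. For $i=1$, both steps of the chain $j_1,\ j_1+1,\ k$ have nonempty overlap. Thus

$$\ell_k\le\ell_{j_i}+2/\sqrt i\qquad\text{and}\qquad\psi_{j_i}\ge\psi_k-2\eta/\sqrt i\qquad(1\le i\le m).$$

If $i\ge2R$, then (I3) supplies a bold $j_{i'}$ with $i/2\le i'\le i$. Hence

$$x_{j_i}\ge x_{j_{i'}}\ge\psi_{j_{i'}}\ge\psi_k-3\eta/\sqrt i.$$

Since $x_k\ge x_{j_m}$, the case $i=m$ proves the first part of (12).

If $i<2R$, the first part of (12) at $j_i$ gives $x_{j_i}\ge\psi_k-5\eta/\sqrt i$. This bound therefore holds for all $i$. If $x_k<\psi_k$, then $x_k<1/2$ and $0\le x_k-x_{j_i}\le5\eta/\sqrt i$, so

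$$\lambda Q_k(x_k)\le25\lambda\eta^2\sum_{i\le m}\frac1i\le25\Lambda^4\eta^2<1.$$

Such a $k$ is not bold. This completes the induction.

The true model is genuine, $F$ holds and the invariants hold with probability bounded below by an absolute constant. Combining (8) and (12) gives (5). The event that $M^*$ is a decoy costs at most $K^{-3}$, which is absorbed in the last term of (5).

**Step 5: The sampling error.** Consider two equally likely models in which the next state is a coin of bias $\frac12\pm\varepsilon$, with $\varepsilon=1/(8\sqrt m)$. The action predicts the coin and earns one if it is correct. This prior is simple.

The sample $M_k$ depends only on at most $m$ independent flips. By Pinsker's inequality, their two possible laws are within total variation $1/2$. So $M_k$ is wrong with probability at least $1/4$, at a cost of $2\varepsilon$. Hence $\mathrm{BR}_K\ge K/(16\sqrt m)$.

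Now sum (5) over $k$ and average over the schedule. The subtracted term is $\tilde O(K/\sqrt m)$, so the better of the two priors gives the lower bound in (6). Theorem 4.3 gives the upper bound. ∎

## F Proof of Theorem 4.5

For part 1, let $s$ be the last permanent episode before $k$. Anchoring gives $D_s=D_\infty\cap[1,s)$. So $s$ is intact and $|D_s\cap D_k|=n_k-1$.

For part 2, use Appendix D with $\mathcal Y=\{1\}$, $b\equiv0$, $q=r=1/2$ and $A=K^6$. This prior is simple. By Fatou's lemma, it suffices to treat one unanchored realization with $|D_k|/\log k\to\infty$. Constants may now depend on this realization, but not on $K$. At least one of two cases occurs.

*Case 1: some permanent $j$ has a non-permanent $J_0\in D_j$.* Let $F$ be the event that $J=J_0$, no earlier episode is answered, and $j$ is answered.

*Case 2: $D_\infty$ is finite.* Choose $s\ge2$ with $|D_k|\ge|D_\infty|+30\log k$ for all $k\ge s$. Let $J_0$ be the oldest non-permanent member of $D_s$. Let $F$ be the event that $J=J_0$ and no earlier episode is answered.

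In both cases, $\mathbb P(F)>0$ does not depend on $K$. Condition on $F$ and on a genuine $M^*$. The only witness is $J_0$, so $t_0$ is its deletion time, a finite constant.

As long as all episodes are regular, fewer than $t_0$ of them have level $0$. Level-one episodes contribute nothing to $W_k(1)$, so $2^{-t_0}\le L_k(1)\le2^{t_0}$. By Lemma D.1, episode $k$ is then regular with probability $1-O(K^{-3})$, provided that $D_k$ confirms both digits when $k\ge t_0$.

In Case 1, we have $J_0<j<t_0$. Episode $j$ plays the full password and confirms both digits forever.

In Case 2, every $D_k$ with $k\ge t_0>s$ has at least $30\log k$ members later than $J_0$. Before any failure, each of them is regular and fails to confirm a given digit with conditional probability at most $\frac12+\frac12\cdot\frac34=\frac78$. So the first failure is a missing confirmation with probability at most

$$\sum_{k>s}2(7/8)^{30\log k}\le\sum_{k>2}2k^{-4}<\tfrac12.$$

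In either case, all $K$ episodes are regular with probability at least $\frac12-O(K^{-2})$. By (8), each episode from $t_0$ on then has regret at least $1/4$. ∎

## G Proofs of the Corollaries

**Corollary 5.1.** Under reservoir sampling, $\mathbb P(k\in D_{K+1}\mid D_1,\dots,D_k)=m/K$, so $G\le K/\sqrt m$. Moreover, $D_t$ is a uniform $m$-subset of $\{1,\dots,t-1\}$ for $t>m$. If $m<s<t\le2s-1$, Hoeffding's inequality gives $|D_s\cap D_t|\ge m/4$ except with probability $e^{-m/8}$. A chain of doubling times then gives $\mathbb E\min\{1,\ell_k\}=O(\log K/\sqrt m)$.

Under the other two rules, each episode stays for $\lceil m/2\rceil$ steps with conditional probability at least $1/e$. The weights $\omega_t=2e/m$ for $t\le K$ and $\omega_{K+1}=e$ give $G=O(K/\sqrt m)$. Steps of length $\lfloor m/2\rfloor$ from episode $m+1$ have overlap at least $m/2$, so $\ell_k=O(k/m^{3/2})$.

For the pinned queue, we also have $\ell_k\le n^{-1/2}$, and only episodes up to $m+1$ are intact. A step of length at least $m$ costs at least $n^{-1/2}$, and any step costs at least $m^{-1/2}$. Therefore

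$$\ell_k\ge\min\{n^{-1/2},\ (k-m-1)/m^{3/2}\}.$$

Under uniform eviction, with probability at least $1/2$, none of the first $K$ episodes stays longer than $m'=\lceil3(m+1)\log K\rceil$ steps. A nonempty intact dictionary contains episode 1, because its oldest member must have had an empty dictionary. Hence $\ell_k\ge(k-m'-1)/(m'\sqrt m)$ on this event.

Substituting these bounds in (6) gives Table 2. ∎

**Corollary 5.2.** Fix $K$ and take the instance of Appendix F. Number its finitely many next states, and replace state number $z$ by

$$s'=\sigma^2z+\sigma\xi,\qquad\xi\sim\mathcal N(0,1).$$

Take the transition density locally constant in $(s,a)$ around each of the finitely many state-action pairs. The transitions are Gaussian mixtures. The values are unchanged, so the prior remains simple.

Fix the noises $\xi_1,\dots,\xi_K$, which are almost surely distinct, and let $\sigma\to\infty$. There are finitely many discrete histories, and along each one of positive limiting probability the following hold.

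- The posterior given any dictionary converges to that of the discrete instance.
- The score of particle $j$ has the single nonzero coordinate $-\xi_j/\sigma+o(\sigma^{-2})$. This is so for both the true and the predictive density, since both give the observed component a weight bounded away from zero.
- Distinct particles are at distance $\Omega(\sigma)$.

The Stein kernel is the sum of a product of scores times the base kernel, two products of a score with a first derivative, and a trace of mixed second derivatives. Its off-diagonal entries are therefore $O(\sigma^{-3})$. For every nonempty set $S$ of particles,

$$\mathrm{KSD}(S)^2=\frac{\kappa_*}{|S|}+\frac1{\sigma^2|S|^2}\sum_{j\in S}\xi_j^2+O(\sigma^{-3}),$$

where $\kappa_*>0$ depends only on the base kernel.

For large $\sigma$, every comparison made by the rule is decided by the first term or, in a tie, by the second. Ties in the second term have probability zero. The rule thus converges to a schedule that depends only on the noises and always deletes the particle with largest $|\xi_j|$. This schedule is oblivious for the discrete instance and does not depend on $K$.

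The size constraint gives $|D_{k+1}|\ge\min\{k/2,f(k/2)\}$ for large $k$, so $|D_k|/\log k\to\infty$. A deletion occurs whenever the size $n$ after insertion satisfies $n-1\ge\max\{1,f(k)\}$ and $\kappa_*/(n(n-1))<\epsilon_k$. Hence $|D_k|=O(f(k))=o(k)$.

If some episode $j$ were permanent, then so would be every later episode with smaller $|\xi|$. These almost surely form a positive fraction of all episodes, which contradicts $|D_k|=o(k)$. So $D_\infty=\emptyset$ almost surely, and Theorem 4.5 gives regret at least $2c'K$ for the limiting schedule and all large $K$.

By bounded convergence, the regret of KSD thinning is at least $c'K$ once $\sigma$ is large enough. ∎
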